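# The exact price of a single $(s,S)$ pair under concave ordering cost and nonnegative demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a periodic-review inventory system with backlogging, a nondecreasing concave ordering cost $c$, and the long-run average cost criterion. Yao, Chao and Wu (2015) proved that one pair $(s,S)$ is optimal under continuous review with Brownian demand, whereas the periodic-review model of Porteus (1971) calls for a sequence of pairs. We determine how much can be lost by using only one pair in the latter model. Over all i.i.d. nonnegative demands with finite positive mean, and all continuous, coercive, quasi-convex holding and shortage costs, the worst ratio of the best single-pair cost to the optimal cost is exactly
$$R(c)=\sup_{d>0}\frac{2c(d)}{c(0+)+c(2d)}.$$
This number is at most 2, and it equals 1 only for a setup cost plus a linear cost. The same constant is exact under continuous review with nondecreasing Lévy demand and a positive setup cost. For periodic-review demand of either sign with positive mean and finite variance, including normal demand, the ratio is at most 2 when holding and shortage costs are linear.

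## 1. Introduction

Suppose that an order of size $z\ge0$ costs $c(z)$, where $c$ is nondecreasing, concave and not identically zero, and $c(0)=0$. We call such a function an *ordering cost*, and we call $K=c(0+)\ge0$ its setup cost.

Two different policy structures are known for these costs. Porteus [10], [11] showed, for a finite horizon and special demand densities, that a generalized $(s,S)$ policy is optimal under periodic review. Such a policy has several order-up-to levels and chooses among them according to how far the inventory has fallen. Yao, Chao and Wu [13] showed that a single pair minimizes the average cost under continuous review with Brownian demand.

This contrast raises a quantitative question: *how much are the additional pairs worth when demand comes in lumps?* We answer it for every ordering cost. For i.i.d. nonnegative demand and quasi-convex holding and shortage costs, the best single pair is within the factor
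$$R(c)=\sup_{d>0}\frac{2c(d)}{K+c(2d)}\tag{1}$$
of the optimum over all policies, and no smaller factor is valid for that $c$. Three examples illustrate the formula.

1. **Setup cost plus linear cost.** Here $R(c)=1$, so the classical optimality of $(s,S)$ policies is recovered at the level of optimal values; compare [2], [14].

2. **Incremental discounts.** If the unit price falls from $c_1$ to $c_2$ at quantity $a_1$, then
$$R(c)=1+\frac{(c_1-c_2)a_1}{2K+(c_1+c_2)a_1}.$$
With a 10% discount, the best single pair is therefore within 5.3% of optimal.

3. **Power costs.** If $c(z)=z^\alpha$ with $0<\alpha<1$, then $R(c)=2^{1-\alpha}$.

The Brownian result has been extended to quantity-dependent setup costs by He, Yao and Zhang [6], and to diffusion demand by Helmes, Stockbridge and Zhu [7] and Wei and Yao [12]. Perera, Janakiraman and Niu [9] treated unit-sized renewal demand. In none of these models can demand jump past the reorder point. Under periodic review, Fox, Metters and Semple [4] studied two suppliers, and Benjaafar, Chen and Yu [1] showed for general demand that the generalized $(s,S)$ form holds outside a bounded region.

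The closest performance guarantee that we know is due to John et al. [8, Theorem 2]. For one location, it bounds the ratio by $\kappa$ when $c$ lies between a setup-plus-linear cost and $\kappa$ times that cost. Every such $\kappa$ is at least $R(c)$. The best $\kappa$ is unbounded over the costs in example 2, and no finite $\kappa$ exists in example 3.

Our proof replaces an arbitrary policy by a mixture of $(s,S)$ cycles. Up to an arbitrarily small error, the mixture has no greater holding and shortage cost. Its ordering cost is at most what the original policy would pay if every order were split into two halves, with one setup charge for the two. The test functions follow the lower bound approach used in [13], the limiting occupation measures are in the spirit of [7], and a related postponement of orders appears in [6]. The reduction of all concave costs to the functions $\min(z,b)$ is familiar from network design [5]. The construction of the mixture and the bound on its order sizes are the new steps.

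Section 2 states the model and the main results. Section 3 gives a lower bound for an arbitrary policy, and Section 4 constructs the mixture. Section 5 proves the main results. Section 6 treats continuous review and demand with returns.

## 2. Model and result

The demands $D_1,D_2,\dots$ are independent copies of a random variable $D$. Put $T_n=D_1+\dots+D_n$ and $T_0=0$. In period $n$ the inventory level is raised from $X_n$ to $Y_n\ge X_n$, and then $X_{n+1}=Y_n-D_{n+1}$. The expected holding and shortage cost of the period is $L(Y_n)$. A typical choice is $L(y)=\mathbb E h(y-W)$, where $h$ is convex and $W$ is the demand over the lead time and one further period.

**Assumption 1.**

(i) $D\ge0$ and $0<\mu=\mathbb ED<\infty$.

(ii) $L:\mathbb R\to[0,\infty)$ is continuous and quasi-convex, and $L(x)\to\infty$ as $|x|\to\infty$.

We translate the inventory axis so that $0$ minimizes $L$.

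A policy $\varphi$ is admissible if the levels and demands are adapted to a filtration $(\mathcal F_n)$ such that $D_{n+1}$ is independent of $\mathcal F_n$. Randomization, dependence on the history and a random initial level are all allowed. The average cost is
$$C_{\rm avg}(\varphi;c)=\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\,[L(Y_k)+c(Y_k-X_k)].$$
Let $\gamma^*(c)$ be its infimum over all admissible policies and initial levels.

For $s<S$, the $(s,S)$ policy orders up to $S$ whenever $X_n\le s$. Let $\tau(x)=\min\{n\ge0:T_n\ge x\}$. By the renewal reward theorem, the average cost of this policy from any fixed initial level is
$$\gamma(s,S)=\frac{\mathbb E\,c(T_\tau)+\mathbb E\sum_{n<\tau}L(S-T_n)}{\mathbb E\tau},\qquad \tau=\tau(S-s).\tag{2}$$
The best single-pair cost is $\gamma_1(c)=\inf_{s<S}\gamma(s,S)$.

**Theorem 1.** *Let $c$ be an ordering cost and let $R=R(c)$.*

(i) *Under Assumption 1,*
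$$\gamma_1(c)\le\gamma^*(Rc)\le R\,\gamma^*(c).$$

(ii) *For every $0<R'<R$, there are a uniformly distributed demand and a convex $L$, satisfying Assumption 1, such that $\gamma_1(c)>R'\gamma^*(c)$.*

The first inequality in (i) shows that only the ordering cost needs to be multiplied by $R$. We derive it from the following comparison.

**Theorem 2.** *Suppose that Assumption 1 holds and that $D\le\delta$ almost surely, where $0<\delta\le\infty$. Define $\hat c_\delta(0)=0$ and, for $z>0$,*
$$\hat c_\delta(z)=c(t)+c(z-t)-K,\qquad t=\min(z/2,\delta).$$
*Then $\gamma_1(c)\le\gamma^*(\hat c_\delta)$.*

The proofs show that both upper bounds hold even if only pairs with $s\le0\le S$ are allowed.

**Remark 1.** Concavity gives $R(c)\ge1$, with equality exactly when $c$ is affine on $(0,\infty)$. Monotonicity gives $R(c)\le2$.

Now let $c$ be piecewise linear as in [13], with slopes $c_1>\dots>c_n>0$, $n\ge2$, and breakpoints $a_1<\dots<a_{n-1}$. On each linear piece, the quotient in (1) is an affine function divided by a positive concave function, so it is quasi-convex. It tends to 1 at $0$ and at $\infty$. Hence
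$$R(c)=\max_{1\le i<n}\frac{2c(a_i)}{K+c(2a_i)}.$$

## 3. Lower bound

Assumption 1 is in force in Sections 3–5. Write $x\wedge y=\min(x,y)$.

Every ordering cost is subadditive and lower semicontinuous. It has the representation
$$c(z)=K1_{\{z>0\}}+\lambda z+\int_{(0,\infty)}(z\wedge b)\,\omega(db),\tag{3}$$
where $\lambda\ge0$ is its slope at infinity and $\omega$ is the nonnegative measure $-c''$. For $t=(z/2)\wedge\delta$, checking the cases $z\le2\delta$ and $z>2\delta$ gives
$$(t\wedge b)+((z-t)\wedge b)=z\wedge\bigl(b+(b\wedge\delta)\bigr).$$
Consequently,
$$\hat c_\delta(z)=K1_{\{z>0\}}+\lambda z+\int_{(0,\infty)}z\wedge\bigl(b+(b\wedge\delta)\bigr)\,\omega(db).\tag{4}$$
In particular, $\hat c_\delta$ is an ordering cost.

We use the renewal function
$$U(x)=\sum_{n\ge0}\mathbb P(T_n<x)=\mathbb E\tau(x).$$
It is finite, nondecreasing and left-continuous. It vanishes for $x\le0$ and is at least 1 for $x>0$. Conditioning on $D_1$, restarting at $\tau(x)$, and applying Wald's identity give, respectively,
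$$U(x)-\mathbb EU(x-D)=1_{\{x>0\}},\qquad U(x+y)-U(x)\le U(y),\qquad \mu U(x)\ge x\tag{5}$$
for $x\in\mathbb R$ and $y\ge0$.

Call a pair of random variables $(X,Y)$ *balanced* if $X\le Y$ and $X$ has the law of $Y-D$, where $D$ is independent of $Y$. Such a pair describes the levels before and after ordering in a steady state.

**Lemma 1.** *If $C_{\rm avg}(\varphi;c)<\infty$, there is a balanced pair with $Y=X$ on $\{X>0\}$ and*
$$\mathbb E[L(Y)+c(Y-X)]\le C_{\rm avg}(\varphi;c).$$

*Proof.* We first postpone orders placed at positive levels. Put $X_0'=X_0$ and $X'_{n+1}=Y'_n-D_{n+1}$, where $Y_n'=X_n'$ if $X_n'>0$ and $Y_n'=Y_n$ otherwise. By induction, $X_n'\le X_n$, so this is an admissible policy.

In each period either $Y_n'=Y_n$ or $0<Y_n'\le Y_n$. Thus $L(Y_n')\le L(Y_n)$. Each new order is the sum of the original orders accumulated since the last period with $X_n'\le0$. By subadditivity, the ordering cost over any horizon does not increase.

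Next, average the laws of $(X_k',Y_k')$ over $k<n$. In this average, the law of the first coordinate is within $O(1/n)$ in total variation of the law of the second coordinate minus an independent $D$. Since $L$ is coercive, the averages are tight, and every weak limit is balanced. The limit gives no mass to the open set $\{0<x<y\}$. Lower semicontinuity of the costs gives the stated inequality. ∎

**Lemma 2.** *For a balanced pair and every $a\in\mathbb R$,*
$$\mathbb P(Y>a)=\mathbb E[U(Y-a)-U(X-a)].$$

*Proof.* Put $\Pi(a)=\mathbb P(Y>a)$. Balance gives
$$\Pi(a)-\mathbb E\Pi(a+D)=\mathbb P(X\le a<Y).$$
Replace $a$ by $a+T_n$, with $(T_n)$ independent of $(X,Y)$, take expectations, and sum over $n$. Since $T_n\to\infty$, the left side telescopes to $\Pi(a)$. The right side sums to the claimed expression. ∎

For a measurable function $w:\mathbb R\to[0,1]$, define
$$\Gamma w(x)=\mathbb E\int_{x-D}^xw(u)\,du.$$

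**Lemma 3.** *If $(X,Y)$ is balanced and $\int_{\mathbb R}w\le B<\infty$, then*
$$\mathbb E[(Y-X)\wedge B]\ge\mathbb E\,\Gamma w(Y).$$

*Proof.* The function $V(x)=\int_{-\infty}^xw$ is bounded, and $V(Y)-V(X)\le(Y-X)\wedge B$. Take expectations and use $\mathbb EV(X)=\mathbb EV(Y-D)$. ∎

## 4. Analysis of a mixture of cycles

Fix $\varepsilon>0$ and a balanced pair with $Y=X$ on $\{X>0\}$. Its order frequency $\nu=\mathbb P(Y>X)$ is positive by Lemma 2. We construct one cycle for each $r\in(0,\nu)$.

We begin with the order-up-to levels. Let $y:(0,\nu)\to[0,\infty)$ be a nonincreasing function that maps Lebesgue measure to the measure $\mathbb P(Y^+\in\cdot\,,\,Y>X)$. Since $X\le0$ whenever $Y>X$, Lemma 2 gives
$$\mathbb P(Y>a)=\int_0^\nu U(y(r)-a)\,dr,\qquad a\ge0.\tag{6}$$
For $u\ge0$ and $0\le r\le\nu$, put
$$p(u)=\mathbb P(Y>-u),\qquad A(r,u)=\int_0^rU(y(t)+u)\,dt.$$
By (5) and (6), $A$ is finite, and hence continuous in $r$. Lemma 2 also gives
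$$A(\nu,0)=p(0),\qquad A(\nu,u)\ge p(u).\tag{7}$$

The reorder points will be chosen from a grid. Take $0=u_0<u_1<\cdots$, tending to infinity, such that $L(-u_{j+1})-L(-u_j)\le\varepsilon$ for all $j$. As the level falls, the next lemma keeps as few cycles running as are needed to match $p$.

**Lemma 4.** *There are grid points $0=q_0<q_1<\cdots$ and numbers $\nu=r_0\ge r_1\ge\cdots\ge0$, with $r_k\to0$, such that for every $k\ge0$,*
$$A(r_{k+1},u)-A(r_{k+1},q_k)\ge p(u)-p(q_k)\tag{8}$$
*at all grid points $u\ge q_k$, with equality at $u=q_{k+1}$.*

*Proof.* Given $q_k$, call $r\in[0,\nu]$ feasible if
$$A(r,u)-A(r,q_k)\ge p(u)-p(q_k)$$
at all grid points $u>q_k$. Suppose that $r_k$ is feasible, as it is for $k=0$ by (7). The feasible set is closed. Let $r_{k+1}\le r_k$ be its least element.

If $r_{k+1}=0$, every constraint holds with equality. Suppose that $r_{k+1}>0$. Since $U(u)\to\infty$, all but finitely many constraints hold simultaneously for every $r\ge r_{k+1}/2$. One of the remaining constraints must hold with equality at $r_{k+1}$, since otherwise $r_{k+1}$ could be lowered.

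In either case, choose a grid point $q_{k+1}>q_k$ at which equality holds. Subtracting this equality from (8) shows that $r_{k+1}$ is feasible for $q_{k+1}$, so the induction continues.

Finally, let $r_\infty=\lim r_k$. The increments of $A$ in $u$ are nondecreasing in $r$, so summing the equalities gives $A(r_\infty,q_k)-A(r_\infty,0)\le1$. Thus $r_\infty U(q_k)\le2$ for all $k$, and $r_\infty=0$. ∎

For $r\in(0,\nu)$, set $q(r)=q_k$ when $r_{k+1}\le r<r_k$. *Cycle $r$* starts at $y(r)$ and runs without ordering until the level is at most $-q(r)$. Its length and its closing order are
$$\tau_r=\tau(y(r)+q(r)),\qquad Q_r=T_{\tau_r}.$$
It is a cycle of the policy $(-q(r),y(r))$, unless $y(r)=q(r)=0$. In that case it is empty and costs nothing.

For measurable $f\ge0$, define $\langle f\rangle_r$ and a measure $\bar\pi$ by
$$\langle f\rangle_r=\mathbb E\sum_{n<\tau_r}f(y(r)-T_n),\qquad \int f\,d\bar\pi=\int_0^\nu\langle f\rangle_r\,dr.$$

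**Lemma 5.** *The measure $\bar\pi$ is a probability measure with the following properties.*

(i) *It agrees with the law of $Y$ on $(0,\infty)$.*

(ii) *At every grid point $u$ we have $\bar\pi((-u,\infty))\ge p(u)$, with equality at each $q_k$.*

(iii) *$\int L\,d\bar\pi\le\mathbb EL(Y)+\varepsilon$.*

*Proof.* Part (i) is (6). For $u\ge0$, put
$$\bar p(u)=\bar\pi((-u,\infty))=\int_0^\nu U\bigl(y(r)+(u\wedge q(r))\bigr)\,dr.$$
If $q_k\le u\le q_{k+1}$, then $\bar p(u)-\bar p(q_k)$ is the left side of (8). Since $\bar p(0)=p(0)$, part (ii) follows by induction. Letting $k\to\infty$ shows that $\bar\pi$ has mass 1.

For (iii), consider the function
$$L_\varepsilon(x)=L(x^+)+\sum_{j\ge1}\bigl[L(-u_j)-L(-u_{j-1})\bigr]1_{\{x\le-u_j\}}.$$
The coefficients in the sum are nonnegative, and $L_\varepsilon\le L\le L_\varepsilon+\varepsilon$. Parts (i) and (ii) give $\int L_\varepsilon\,d\bar\pi\le\mathbb EL_\varepsilon(Y)$. ∎

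## 5. The worst-case ratio

It remains to compare the ordering costs. The difficulty is that $Q_r$ includes the undershoot of the reorder point, which need not correspond to any order of the original policy. The next result handles all the functions $z\wedge b$ with the same mixture.

**Proposition 1.** *Suppose that $D\le\delta\le\infty$. For every $b>0$,*
$$\int_0^\nu\mathbb E[Q_r\wedge b]\,dr\le\mathbb E\bigl[(Y-X)\wedge\bigl(b+(b\wedge\delta)\bigr)\bigr].\tag{9}$$

*Proof.* We construct a charge $f$ per period that pays for every cycle, and then bound its mean by Lemma 3.

*Step 1: short and long cycles.* Put $y_k=y(r_k)$, with the conventions $y(\nu)=0$ and $y(0)=\infty$. The sequence $(y_k)$ is nondecreasing and $y_0=0$. Choose $k$ such that
$$y_k+q_k<b\le y_{k+1}+q_{k+1},$$
and set
$$q=q_k,\qquad \ell=q_{k+1}-q_k,\qquad a=y_{k+1}\wedge(b-q),\qquad \rho=b-q-a.$$
Then $a\ge y_k$ and $0\le\rho\le b$. If $\rho>0$, then $a=y_{k+1}$ and $\rho\le\ell$.

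Call cycle $r$ *short* if $r\ge r_{k+1}$ and $y(r)\le a$, and *long* otherwise. Every period of a short cycle starts in $(-q,a]$. Every long cycle satisfies
$$y(r)\ge a,\qquad q(r)\ge q,\qquad\text{and}\quad q(r)\ge q+\ell\ \text{ if }\rho>0.\tag{10}$$
This is immediate when $r<r_{k+1}$. For any other long cycle we have $y_k\le a<y(r)\le y_{k+1}$, which forces $r<r_k$ and $\rho=0$.

If $\rho=0$, let $\beta=0$. Otherwise let
$$\beta=\max_{0<t\le\rho}\frac{t}{U(\ell-\rho+t)}.\tag{11}$$
The maximum exists because the quotient is positive, upper semicontinuous and at most $t$. Define
$$f(x)=\begin{cases}\mathbb E[(a-x+D)^+\wedge b],&x>a,\\ \mathbb E[D\wedge b],&-q<x\le a,\\ \beta,&-q-\ell<x\le-q,\\ 0,&x\le-q-\ell.\end{cases}$$
This function is constant on each of $(-q_k,0]$, $(-q_{k+1},-q_k]$ and $(-\infty,-q_{k+1}]$. Lemma 5(i) and the equalities in Lemma 5(ii) therefore give
$$\int_0^\nu\langle f\rangle_r\,dr=\mathbb Ef(Y).\tag{12}$$

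*Step 2: every cycle satisfies $\langle f\rangle_r\ge\mathbb E[Q_r\wedge b]$.* For a short cycle, Wald's identity and subadditivity give
$$\langle f\rangle_r=\mathbb E\sum_{n=1}^{\tau_r}(D_n\wedge b)\ge\mathbb E[Q_r\wedge b].$$

For a long cycle we show that $\langle f\rangle_r\ge b$. Put $\sigma=\tau(y(r)+q)\le\tau_r$, and write the level at time $\sigma$ as $-q-O$, where $O\ge0$. The bounded function $v(x)=(a-x)^+\wedge b$ satisfies $v(y(r))=0$ and
$$\mathbb Ev(x-D)-v(x)\le f(x),\qquad x>-q.$$
Since $\mathbb E\sigma<\infty$, optional stopping gives
$$\mathbb E\sum_{n<\sigma}f(y(r)-T_n)\ge\mathbb Ev(-q-O)=b-\mathbb E(\rho-O)^+.$$

This suffices if $\rho=0$. If $\rho>0$, then by (10) the cycle continues at least until the level is at most $-q-\ell$. Given $O$, it spends an expected $U(\ell-O)$ periods in $(-q-\ell,-q]$. By (11),
$$\beta\,U(\ell-O)\ge(\rho-O)^+,$$
so these periods supply the missing amount.

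*Step 3: a test function.* Put $e=b\wedge\delta$. We claim that there is a function $w_0:\mathbb R\to[0,1]$ such that
$$\Gamma w_0\ge\beta\ \text{ on }(-q-\ell,-q],\qquad \int_{-\infty}^{-q-e}w_0\le\rho.\tag{13}$$
If $\rho=0$, take $w_0=0$.

If $\rho>0$ and $e=\delta<b$, take $w_0=(\rho/\ell)1_{[-q-\ell-\delta,\infty)}$. The integral in (13) equals $\rho$, and $\Gamma w_0=\mu\rho/\ell$ on $(-q-\ell,-q]$. By (5) and $\rho\le\ell$,
$$\beta\le\max_{0<t\le\rho}\frac{\mu t}{\ell-\rho+t}=\frac{\mu\rho}{\ell}.$$

If $\rho>0$ and $e=b$, let $t$ attain the maximum in (11). Put $J=U(\ell-\rho+t)$ and
$$w_0(x)=\frac{U(x+q+\ell+t)-U(x+q+\ell)}{J}.$$
By (5), $0\le w_0\le U(t)/J\le1$. Moreover,
$$\int_{-\infty}^xw_0=\frac1J\int_0^tU(x+q+\ell+u)\,du.\tag{14}$$
The first identity in (5) now gives $\Gamma w_0(x)=t/J=\beta$ for $x>-q-\ell$. At $x=-q-b$, the integrand in (14) is $U(\ell-b+u)$, which is at most $J$ because $b\ge\rho$. The value of (14) there is thus at most $t\le\rho$. This proves (13).

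Now let $w=w_0$ on $(-\infty,-q-e)$, $w=1$ on $[-q-e,a]$, and $w=0$ on $(a,\infty)$. Then
$$\int_{\mathbb R}w\le\rho+a+q+e=b+e.$$
We check that $\Gamma w\ge f$, using $D\le\delta$ in the first two cases.

- For $x>a$, the interval $[x-D,x]$ meets $[-q-e,a]$ in length at least $(a-x+D)^+\wedge e=(a-x+D)^+\wedge b$.
- For $-q<x\le a$, this intersection has length at least $D\wedge e=D\wedge b$.
- For $x\le-q$, we have $w\ge w_0$ on $(-\infty,x]$, so (13) applies.

Step 2, equation (12) and Lemma 3 now give (9). ∎

**Proof of Theorem 2.** Take a policy $\varphi$ with $C_{\rm avg}(\varphi;\hat c_\delta)<\infty$. Apply Lemma 1 with the ordering cost $\hat c_\delta$, and construct the cycles of Section 4. We have
$$\int_0^\nu\mathbb P(Q_r>0)\,dr\le\nu=\mathbb P(Y>X).$$
Letting $b\to\infty$ in (9) gives $\int_0^\nu\mathbb EQ_r\,dr\le\mathbb E(Y-X)$. Combine these two bounds with the integral of (9) against $\omega$. By (3) and (4),
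$$\int_0^\nu\mathbb Ec(Q_r)\,dr\le\mathbb E\hat c_\delta(Y-X).$$

Let $\gamma'$ be the infimum of (2) over pairs with $s\le0\le S$. Every cycle satisfies
$$\gamma'\langle1\rangle_r\le\mathbb Ec(Q_r)+\langle L\rangle_r.$$
Integrating over $r$ and applying Lemma 5, we obtain
$$\gamma_1(c)\le\gamma'\le\mathbb E\hat c_\delta(Y-X)+\mathbb EL(Y)+\varepsilon\le C_{\rm avg}(\varphi;\hat c_\delta)+\varepsilon.$$
Since $\varepsilon$ and $\varphi$ are arbitrary, the theorem follows. ∎

**Proof of Theorem 1.** (i) Define $\tilde c(0)=0$ and
$$\tilde c(z)=\tfrac12R\,\bigl(K+c(2z)\bigr),\qquad z>0.$$
This is an ordering cost with setup cost $RK$, and $\tilde c\ge c$ by (1). Also, $2\tilde c(z/2)-RK=Rc(z)$ for $z>0$. Theorem 2, applied to $\tilde c$ with $\delta=\infty$, gives
$$\gamma_1(c)\le\gamma_1(\tilde c)\le\gamma^*(Rc).$$
Finally, $\gamma^*(Rc)\le R\gamma^*(c)$ because $R\ge1$ and $L\ge0$.

(ii) Fix $d>0$ and $0<\eta<d/2$. Let $D$ be uniform on $[d,d+\eta]$, and let
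$$L(y)=\mathbb Eh(y-D),\qquad h(x)=\Lambda\operatorname{dist}\bigl(x,[-d-\eta,-\eta]\bigr).$$
Then $L$ is convex and vanishes exactly on $[0,d-\eta]$. Choose $\Lambda$ so large that $L\ge c(d)$ outside the open interval $I=(-\eta/2,\,d-\eta/2)$.

Every demand is at least $d$, and $I$ has length $d$. Hence at most one period of any $(s,S)$ cycle starts in $I$. Each of the other periods costs at least $c(d)$, and so does the closing order. Therefore $\gamma_1(c)\ge c(d)$.

Compare this with the following generalized $(s,S)$ policy with two pairs:

- if $X_n\le-d$, order up to $d-\eta$;
- if $-d<X_n\le-\eta$, order up to $0$;
- otherwise, do not order.

After the first order, the levels $Y_n$ alternate between $d-\eta$ and $0$, where $L$ vanishes. The order sizes are alternately at most $2\eta$ and at most $2d$. Thus
$$\gamma^*(c)\le\tfrac12\bigl(c(2\eta)+c(2d)\bigr).$$
Choose $d$ with $2c(d)>R'(K+c(2d))$, and then take $\eta$ small. ∎

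**Remark 2.** The loss disappears as demand becomes finely divided. For the piecewise linear cost of Remark 1, equations (3) and (4) give
$$\hat c_\delta(z)-c(z)\le(c_1-c_n)\,\delta\,1_{\{z>a_1\}}.$$
If $0\le D\le\delta$, Theorem 2 therefore yields
$$\gamma_1(c)\le\left(1+\frac{(c_1-c_n)\delta}{c(a_1)}\right)\gamma^*(c),$$
uniformly in $L$ and in the demand distribution. This is a quantitative counterpart of the exact optimality found in [13] for continuous demand paths.

## 6. General demand

### Continuous review

Let the cumulative demand $D(t)$ be a nondecreasing Lévy process with $0<\mu=\mathbb ED(1)<\infty$. As in [13], orders are placed at stopping times and arrive at once, and holding and shortage costs accrue at rate $h(Z(t))$, where $Z(t)$ is the inventory level.

**Theorem 3.** *Suppose that $K>0$ and that $h$ satisfies Assumption 1(ii). Then the infimum of the average cost over $(s,S)$ policies is at most $R(c)$ times the infimum over all policies. For each such $c$, no smaller factor holds for all these demand processes and cost rates.*

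*Proof.* Take a policy with finite average cost $g$, and fix $g'>R(c)g$. For $0<\Delta\le1$, let $\vartheta$ be an independent uniform variable on $(0,\Delta)$. Put $Y_n=Z(\vartheta+n\Delta)$ and $X_0=Y_0$. This is an admissible periodic-review policy for demand distributed as $D(\Delta)$. With $L=\Delta h$, its average cost per period is at most $\Delta g$, by Fubini's theorem and the subadditivity of $c$.

Theorem 1 supplies a pair $s\le0\le S$, depending on $\Delta$, whose average cost per period is at most $\Delta g'$. Let $\zeta=\inf\{t:D(t)\ge S-s\}$ and $\zeta_\Delta=\Delta\lceil\zeta/\Delta\rceil$. Then
$$\mathbb Ec(D(\zeta_\Delta))+\mathbb E\sum_{n\Delta<\zeta}\Delta\,h(S-D(n\Delta))\le g'\,\mathbb E\zeta_\Delta.\tag{15}$$
In particular, $\mathbb E\zeta\ge K/g'-\Delta$.

These pairs stay bounded as $\Delta\to0$. To see this, choose $x_0$ with $h\ge2g'$ outside $[-x_0,x_0]$. By (15), periods starting in $[-x_0,x_0]$ account for at least half of $\mathbb E\zeta_\Delta$. Their expected total duration is at most one plus the mean time for $D(t)$ to reach $2x_0+1$. So $\mathbb E\zeta_\Delta$ is bounded, and Wald's identity gives $S-s\le\mu\mathbb E\zeta_\Delta$.

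Hence $h\le B$ on $[s,S]$, for a constant $B$ independent of $\Delta$. By quasi-convexity, the function $t\mapsto h(S-D(t))1_{\{t<\zeta\}}$ has total variation at most $3B$. Its integral thus differs from the sum in (15) by at most $3B\Delta$. Since $D(\zeta)\le D(\zeta_\Delta)$, the continuous-review average cost of $(s,S)$ is at most
$$\frac{g'(\mathbb E\zeta+\Delta)+3B\Delta}{\mathbb E\zeta}=g'+O(\Delta).$$
Let $\Delta\to0$ and then $g'\downarrow R(c)g$.

For sharpness, use the example in the proof of Theorem 1(ii), with demands arriving at the epochs of a rate-one Poisson process and with its function $L$ as the cost rate. Both estimates in that proof are unchanged. ∎

### Demand with returns

We return to periodic review and allow $D$ to take either sign. This includes normal demand, which, as noted in [13], lies outside the class treated by Porteus. Let $M=\sup_{n\ge0}(-T_n)$ be the largest cumulative net return.

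**Theorem 4.** *Suppose that $\mathbb ED>0$ and $\mathbb ED^2<\infty$. Let $L(y)=\mathbb Eh(y-W)$, where $W$ is integrable and $h(x)=h_+x^++h_-x^-$ with $h_+,h_->0$. Put $\gamma_0=\min_a\mathbb Eh(a+M)$. Then, for every ordering cost $c$,*
$$\gamma_1(c)\le\min\bigl\{R(c)\gamma^*(c)+\gamma_0,\ 2\gamma^*(c)\bigr\}.$$

*Proof.* The averaging argument in Lemma 1, applied without postponing orders, does not use the sign of $D$. Since $1\le R(c)\le2$, it suffices to show that every balanced pair with finite cost satisfies
$$\gamma_1(c)\le\mathbb EL(Y)+\gamma_0+R(c)\,\mathbb Ec(Y-X)\qquad\text{and}\qquad\gamma_0\le\mathbb EL(Y).\tag{16}$$

Let $\sigma=\min\{n\ge1:T_n>0\}$, $H=T_\sigma$ and $\theta=\mathbb E\sigma$. Let $\chi$ be the defective law of $-T_n$ at the first $n\ge1$ with $T_n\le0$. Write $[V]$ for the law of a random variable $V$. We use the following standard facts about random walks; see [3, Chapters XII and XVIII]. The quantities $\theta$, $\mathbb EH$ and $\mathbb EM$ are finite, $\chi$ has mass $1-1/\theta$, and
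$$\sum_{n\ge0}\mathbb P(n<\sigma,\,-T_n\in\cdot\,)=\sum_{j\ge0}\chi^{*j}=\theta[M],\tag{17}$$
$$[0]-[-D]=([0]-[-H])*([0]-\chi).\tag{18}$$
Below, $H$ and $M$ denote copies independent of $(X,Y)$ and $W$.

Consider the auxiliary system with positive demand $H$ and cost $G(y)=\theta\,\mathbb EL(y+M)$ per period. It satisfies Assumption 1. Every $(s,S)$ cycle of the original system ends at a strict ascending ladder epoch of $(T_n)$. By (17), its expected cost equals that of the auxiliary cycle, and its expected length is $\theta$ times as large. The best single-pair cost of the auxiliary system is therefore $\theta\gamma_1(c)$.

We next construct a policy for the auxiliary system. Let
$$\Psi=\theta\,\mathbb P\bigl((X+M,Y+M)\in\cdot\,,\ Y>X\bigr),$$
with marginals $\Psi_1$ and $\Psi_2$. Balance, (17) and (18) give $[Y]-[Y-H]=\Psi_2-\Psi_1$. Put
$$\xi=[Y]+\Psi_1=[Y-H]+\Psi_2.$$

Start a Markov chain with law $[Y-H]$. At $x$, let it stop with probability $(d[Y]/d\xi)(x)$. Otherwise let it move upward, using the conditional law under $\Psi$ of the second coordinate given the first. Its substochastic kernel $P$ satisfies $\xi(dx)P(x,dy)=\Psi(dx,dy)$. Hence $\xi=[Y-H]+\xi P$, and the expected occupation measure of the chain is at most $\xi$.

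It follows that the chain stops almost surely and that the expected counting measure of its moves is at most $\Psi$. Its terminal law is at most $[Y]$, and so equals $[Y]$. Its initial and terminal states thus form a pair $(X',Y')$ that is balanced for $H$. By subadditivity,
$$\mathbb Ec(Y'-X')\le\theta\,\mathbb Ec(Y-X).$$

Start the auxiliary system with law $[X']$, and order according to the conditional law of $Y'$ given $X'$. This policy is in steady state. Shift all its levels by a minimizer $a$ in the definition of $\gamma_0$. Theorem 1(i) then gives
$$\theta\gamma_1(c)\le\theta\,\mathbb EL(Y+a+M)+\theta R(c)\,\mathbb Ec(Y-X).$$
Since $h$ is subadditive, $\mathbb EL(Y+a+M)\le\mathbb EL(Y)+\gamma_0$. This proves the first inequality in (16).

For the second, consider the signed measure $\tilde\pi=\theta[Y]*([0]-\chi)$. It has mass 1 and a finite first absolute moment, and $\tilde\pi*[M]=[Y]$ by (17). Put $F(x)=\tilde\pi((x,\infty))$. Since $\chi$ is carried by $[0,\infty)$, we have $F(x)\le\mathbb P(Y>x)\le1$. By (18),
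$$F(x)-\mathbb EF(x+H)=\theta\,\mathbb P(X\le x<Y)\ge0.$$
Iterating this inequality and using $F(\infty)=0$ gives $F\ge0$.

Let $x^*$ minimize the convex Lipschitz function $G$. Since $0\le F\le1$,
$$\theta\,\mathbb EL(Y)=\int G\,d\tilde\pi=G(x^*)+\int G'(x)\bigl(F(x)-1_{\{x<x^*\}}\bigr)\,dx\ge G(x^*).$$
Conditioning on $W$ shows that $G(x^*)\ge\theta\gamma_0$. ∎

We do not claim that Theorem 4 is sharp. The examples proving sharpness in Theorems 1 and 3 use a convex holding and shortage cost that vanishes on an interval. The exact worst-case ratio for linear holding and shortage costs is not determined here.
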